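# Every Inductive Bias Can Be Made Harmless: Optimal Rates for Noisy Interpolation Without a Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Among minimum-$\ell_p$-norm interpolators, the norm that is best on clean data is far from the best on noisy data. This suggests that a strong inductive bias must be paid for with sensitivity to noise. We prove that in isotropic linear models it need not be.

Given any norm, or any countable family of norms, we construct a single norm that depends on neither the sample size nor the noise level. If a member of the family recovers a ground truth from $k$ noiseless samples, the new norm does so from $O(k)$ samples, up to an additive cost for selecting that member and its scale. With noise, its error exceeds that of the best of all interpolators by only $O(\sigma^2k/n)$. The same norm gives fast rates for maximum-margin classification. We also show that the averaged learning curve of an arbitrary learning algorithm is matched by some minimum-norm interpolator, up to the unavoidable cost of interpolation.

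The main ingredient is an aggregation theorem for norms, proved by optimal transport. In general we do not know how to compute the resulting norm efficiently.

## 1 Introduction

An overparameterized model can fit its training data in many ways, and its accuracy depends on which fit the learning procedure prefers. This preference, the inductive bias, is commonly modeled by a norm that is minimized among all interpolating solutions. High-dimensional linear models are the simplest setting in which one can ask what such a rule can achieve when the labels are noisy.

Consider a sparse ground truth, $n$ samples and $d\gg n$ isotropic features. The $\ell_1$-norm is a strong inductive bias: it recovers the ground truth exactly from few noiseless samples. With noise of variance $\sigma^2$, however, its error is of order $\sigma^2/\log(d/n)$ (Wang et al., 2022). The $\ell_2$-norm fits noise at the smallest possible cost, of order $\sigma^2n/d$ (Muthukumar et al., 2020), but does not learn the signal.

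Donhauser et al. (2022) showed that the norms in between do much better than both. For a 1-sparse ground truth, constant noise and fixed $p\in(1,2)$, the error is of order $d^{2p-2}/n^p\vee n/d$. It comes close to the minimax rate for suitable $p$ and $d$, at the price of losing exact recovery. They explained this by a trade-off between the strength of an inductive bias and its resilience to noise, and hypothesized that the trade-off extends to other models. Their work leaves open how much of this picture is due to interpolation, and how much to the $\ell_p$ family and to sparsity:

> *For which structures can a minimum-norm interpolator attain optimal rates, and how much of its inductive bias must it give up to do so?*

We show that optimal rates are attainable in great generality, and that only constant factors and a selection cost are given up. Specifically,

- for every countable family of norms there is one norm that is as strong as each of them and fits noise at the smallest possible cost. It works for all sample sizes and noise levels at once, including $\sigma=0$ (Theorem 2.1). The result covers arbitrary unions of subspaces, matrices that are both sparse and of low rank, and smooth manifolds (Proposition 2.2);
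- for every learning algorithm there is a norm whose interpolator matches the averaged learning curve of the algorithm, at every ground truth that the algorithm learns (Theorem 2.3);
- the maximum-margin classifier of the norm in Theorem 2.1 attains the corresponding rates under label noise (Theorem 3.1).

Section 4 explains why the trade-off appears for $\ell_p$-norms. Section 5 presents the geometric theorem behind these results. Complete proofs are in the appendices.

## 2 Minimum-norm Interpolators for Regression

Section 2.1 fixes the model and a measure for the strength of an inductive bias. Section 2.2 states the main theorem and discusses its consequences.

### 2.1 Setting

We observe $y=Xw^*+\xi$. The entries of $X\in\mathbb R^{n\times d}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma\ge0$. We write $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$.

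The estimation error is $\mathcal R(w)=\|w-w^*\|^2$. For a norm $\|\cdot\|_\star$ we study
$$
\hat w\in\arg\min\{\|w\|_\star: Xw=y\}. \tag{1}
$$
All our bounds hold for every minimizer. The benchmark is the best interpolator, chosen with knowledge of $w^*$:
$$
\mathcal R_{\min}=\min_{w:\,Xw=y}\mathcal R(w)=\|X^+\xi\|^2 .
$$
For $n\le cd$ we have $\mathcal R_{\min}\asymp\sigma^2n/d$ with probability at least $1-Ce^{-cn}$.

**The strength of an inductive bias.** Let $g\sim\mathcal N(0,I_d)$. For a nonempty closed convex set $F$ put $D(F)=\mathbb E\operatorname{dist}(g,F)^2$. For a convex function $N$ with subdifferential $\partial N$, define
$$
D_N(\theta)=D(\partial N(\theta)),\qquad \delta_N(\theta)=D(\operatorname{cone}\partial N(\theta)).
$$
For a norm $N$, $\theta\neq0$ and Gaussian features, the *statistical dimension* $\delta_N(\theta)$ is the sample size at which minimizing $N$ starts to recover $\theta$ from noiseless data (Amelunxen et al., 2014). Moreover, $\sigma^2\delta_N(\theta)/n$ is the order of the low-noise error of least squares under the ideally tuned constraint $N(w)\le N(\theta)$, for $n\ge2\delta_N(\theta)$ (Oymak et al., 2013). The quantity $D_N$ is the analogue of $\delta_N$ in which the scale of $N$ is fixed in advance.

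A *catalogue* is a nonempty countable family of seminorms $N_j$ on $\mathbb R^d$, with weights $\ell_j$ such that $\sum_je^{-\ell_j}\le1$. It assigns to each vector the complexity
$$
k(\theta)=\min_j\ \{D_{N_j}(\theta)+\ell_j\}.
$$

### 2.2 Main Result

**Theorem 2.1.** *For every catalogue there is a norm $\|\cdot\|_\star$ on $\mathbb R^d$, depending only on the catalogue and on $K$, with the following property. Let $n\le cd$, $\sigma\ge0$, $t\ge1$ and $w^*,\theta\in\mathbb R^d$, and assume $k(\theta)+t\le cn$. Then, with probability at least $1-Ce^{-t}$, the interpolator (1) satisfies*
$$
0\ \le\ \mathcal R(\hat w)-\mathcal R_{\min}\ \le\ C\Big(\|\theta-w^*\|^2+\sigma^2\,\frac{k(\theta)+t}{n}\Big).
$$
*In particular, if $\sigma=0$ and $k(w^*)+t\le cn$, then $\hat w=w^*$ with this probability.*

The proof is in Appendices A and B. The following examples, verified in Appendix D, show what a catalogue can express. The cone over a set is treated like the set itself, since $k$ is invariant under scaling.

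**Proposition 2.2.** *In each of the following cases there is a catalogue with the stated bound.*

*(a) Any norm. Let $N$ be a norm, and let $\kappa$ be the ratio of its largest to its smallest value on the unit sphere. Then $k(\theta)\lesssim\delta_N(\theta)+\log\log(16\kappa)$ for all $\theta\ne0$.*

*(b) Any union of subspaces. Let $V_j$ be subspaces and $\sum_je^{-\ell_j}\le1$. Then $k(\theta)\le\dim V_j+\ell_j+1$ for $\theta\in V_j$. In particular, given any $M$ vectors, $k(\theta)\lesssim s\log(eM/s)$ for every $s$ and every linear combination $\theta$ of $s$ of them.*

*(c) Sparse matrices of low rank. Let $d=p^2$. Then $k(\theta)\lesssim rs+s\log(ep/s)$ for all $r,s\ge1$ and all $p\times p$ matrices $\theta$ of rank $r$ with at most $s\le p$ nonzero rows and columns.*

*(d) Smooth sets. Let $\mathcal M$ be a subset of the unit sphere and $B\ge1$. Suppose each $\theta\in\mathcal M$ lies in a subspace $V_\theta$ of dimension at most $m$ such that $\operatorname{dist}(\theta',V_\theta)\le B\|\theta'-\theta\|^2$ for all $\theta'\in\mathcal M$. If $M$ balls of radius $1/(16B\sqrt d)$ centered in $\mathcal M$ cover $\mathcal M$, then $k(\theta)\lesssim m+\log M$ on $\mathcal M$.*

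Catalogues can be merged by adding $2\log(i+1)$ to the weights of the $i$-th one. A single norm therefore serves all these structures simultaneously.

**No trade-off between strength and noise resilience.** Take any norm $N$, however badly its own interpolator handles noise. By part (a), some norm recovers $w^*$ exactly from $O(\delta_N(w^*)+\log\log(16\kappa))$ noiseless samples, provided this number is at most $cd$. On noisy data the same norm achieves
$$
\mathcal R(\hat w)\le\mathcal R_{\min}+C\sigma^2\,\frac{\delta_N(w^*)+\log\log(16\kappa)+t}{n}.
$$
The first term is paid by every interpolator, and it appears with constant one. The second matches the low-noise error of ideally tuned regularization with $N$, up to the additive $\log\log$ and confidence terms.

**Minimax optimal rates.** For $s$-sparse ground truths, part (b) gives
$$
\mathcal R(\hat w)\lesssim\sigma^2\Big(\frac{s\log(ed/s)}{n}+\frac nd\Big)
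$$
with one norm for all $s$, $\sigma$ and $s\log(ed/s)\lesssim n\le cd$. The first term is the minimax rate (Raskutti et al., 2011), so no interpolator can improve either term. Once $d\gtrsim n^2$, the rate is optimal among all estimators.

**Comparison with existing bounds.** The rates of Donhauser et al. (2022) concern a 1-sparse ground truth and constant noise, and reach the minimax rate up to logarithmic factors at $d\asymp n^2$. Zhou and Ge (2023) obtain near-optimal rates for sparse vectors from a parametrization tuned to $n$ and $\sigma$. Theorem 2.1 needs no such tuning, loses no logarithm and is not tied to sparsity.

To our knowledge the theorem is new even for $\sigma=0$. Part (b) requires no incoherence of the dictionary. In the setting of part (c), combining the usual sparsity norms with the nuclear norm requires on the order of $\min(s^2,rp)$ samples (Oymak et al., 2015).

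**Comparison with arbitrary algorithms.** The competitor need not be a norm at all. Let the features be standard Gaussian and fix $\sigma>0$. A *learning algorithm* is a sequence of measurable estimators $\tilde w_0,\tilde w_1,\dots$, where $\tilde w_m$ uses the first $m$ samples. Its averaged learning curve is
$$
\bar{\mathcal R}_n(w^*)=\frac1n\sum_{m<n}\mathbb E\|\tilde w_m-w^*\|^2 .
$$

**Theorem 2.3.** *For every $\sigma>0$ and every learning algorithm there is a norm with the following property. Let $n\le cd$ and $t\ge1$ satisfy $t+\log\log(3n)\le cn$, and let $w^*$ satisfy $\bar{\mathcal R}_n(w^*)\le c\sigma^2$. Then, with probability at least $1-Ce^{-t}$,*
$$
\mathcal R(\hat w)\le\mathcal R_{\min}+C\,\bar{\mathcal R}_n(w^*)+C\sigma^2\,\frac{t+\log\log(3n)}{n}.
$$

The proof is in Appendix E. Averaging changes a learning curve of order $m^{-a}$, $a<1$, by a constant factor, and one of order $1/m$ by a logarithm. Applying the theorem to a minimax algorithm shows that, for any class of ground truths whose minimax risk follows such a power law with $a<1$, some minimum-norm interpolator attains that rate up to the term $\mathcal R_{\min}$.

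## 3 Maximum-margin Interpolators for Classification

We now show that the norm of Theorem 2.1 also handles label noise.

### 3.1 Setting

We use the model of Donhauser et al. (2022) with an arbitrary unit vector $w^*$. The features are $x_i\sim\mathcal N(0,I_d)$ and the labels are $y_i=\xi_i\operatorname{sgn}\langle x_i,w^*\rangle$. The samples are i.i.d., and the conditional law of $\xi_i\in\{\pm1\}$ given $x_i$ depends only on $\langle x_i,w^*\rangle$. We assume:

**(A)** The function $\nu\mapsto\mathbb E(1-\nu y_1\langle x_1,w^*\rangle)_+^2$ has a minimizer $\bar\nu>0$.

This covers logistic noise, random label flips and Gaussian noise before quantization. The estimator and its directional error are
$$
\hat w\in\arg\min\{\|w\|_\star: y_i\langle x_i,w\rangle\ge1\ \ \forall i\},\qquad \mathcal R_{\mathcal C}(\hat w)=\Big\|\frac{\hat w}{\|\hat w\|}-w^*\Big\|^2. \tag{2}
$$

### 3.2 Main Result

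**Theorem 3.1.** *Let $\|\cdot\|_\star$ be the norm of Theorem 2.1 and assume (A). There is a constant $C'$, depending only on $K$ and the noise model, such that for all $n\le d$, $t\ge1$ and $\theta\in\mathbb R^d$, with probability at least $1-C'e^{-t}$,*
$$
\mathcal R_{\mathcal C}(\hat w)\le C'\Big(\|\theta-w^*\|^2+\frac{k(\theta)+t}{n}+\frac nd\Big).
$$

The proof is in Appendix C. The norm itself does not depend on the noise model.

**Lower bounds and comparison with $\ell_p$-margins.** Every interpolating classifier has error at least of order $n/d$ (Donhauser et al., 2022, Proposition 3.2). For $s$-sparse ground truths we obtain $s\log(ed/s)/n+n/d$. For $s=1$ this is $\log d/n+n/d$. The bound of Donhauser et al. for $\ell_p$-margins has an unspecified power of $\log d$, a factor in front of $n/d$ that diverges as $p\to1$, and an additional bias term.

## 4 Interpretation of the Results

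**Strength and noise resilience depend on different parts of the norm.** The subdifferential $\partial N(\theta)$ is the face of the dual unit ball exposed by $\theta$. A norm is strong if structured vectors expose large faces. It fits noise cheaply if its dual ball is round in typical directions. Increasing $p$ rounds the dual ball everywhere, so along the $\ell_p$ family one property is bought with the other.

We instead intersect the dual ball with a Euclidean ball. Our norms have the form
$$
\|w\|_\star=\min_{a+b=w}\ \lambda N(a)+\sqrt d\,\|b\|, \tag{3}
$$
where $\lambda$ is a constant. The component $a$ learns the signal, and $b$ absorbs the noise. Appendices B and C show that (3) satisfies Theorems 2.1 and 3.1 with $D_N$ in place of $k$. For example, $N=\sqrt{2\log d}\,\|\cdot\|_1$ has $D_N\lesssim s\log d$ on $s$-sparse vectors, and (1) is then a second-order cone program.

**One scale must serve all ground truths.** Rounding alone does not suffice, because the best multiple of $N$ depends on the ground truth. Consider
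$$
N(w)=\frac1d\sum_{i\le\sqrt d}|w_i|+\sum_{i>\sqrt d}|w_i| .
$$
Here $\delta_N(e_1)\lesssim\log d$ and $\delta_N(e_d)\lesssim\sqrt d$. Yet $D_{TN}(e_1)\gtrsim\sqrt d$ for $T\le\sqrt d$, and $D_{TN}(e_d)\ge d$ for $T\ge\sqrt d$. A regularized estimator can choose $T$, or choose among several norms, by validation. A minimum-norm interpolator has no such step, so the selection must be built into a single convex body. This is the main difficulty.

## 5 Proof Idea and Discussion of the Assumptions

### 5.1 Proof idea

The selection is achieved by the following statement, which involves no data.

**Theorem 5.1 (Aggregation of norms).** *For every catalogue there is a norm $N$ on $\mathbb R^d$ such that*
$$
D_N(\theta)\le320\,\min_j\{D_{N_j}(\theta)+\ell_j\}+6\qquad\text{for all }\theta\in\mathbb R^d .
$$

By convexity and compactness, it suffices to find a convex function that works on average over any given prior on finitely many points. We take the potential of the optimal transport from the Gaussian measure to a reweighted version of the prior. Its subdifferentials are the transport cells.

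A cell can have arbitrarily small Gaussian measure, so concentration of measure does not show that it is close to $g$. We use $N_j$ instead. Let $u$ be a Gaussian point in the cell of $\theta$, and let $z$ be an independent Gaussian vector. Adding to $u$ a subgradient of $2N_j$ at $\theta$ gives a point that still determines $\theta$, and this subgradient can be chosen close to $z$. Thus $\theta$ is almost a function of $u+z$, and hence almost independent of $u-z$. An entropy computation makes this precise, and a cancellation argument removes $z$.

Given Theorem 5.1, the component $a$ in (3) is a preconditioned square-root Lasso with penalty $N$. We analyze it by a localization step followed by a uniform convergence step.

### 5.2 Limitations and discussion of the assumptions

**Computation.** Theorem 5.1 is an existence result. We do not claim that the norm can be evaluated efficiently, or that gradient descent on a standard architecture selects it.

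**Constants.** Apart from the coefficient of $\mathcal R_{\min}$, our constants are not sharp. A trade-off at the level of constant factors is not excluded.

**Features and noise.** We assume isotropic features and, for regression, $n\le cd$. Gaussian features with a known invertible covariance reduce to this case by whitening, with the error measured as prediction error. Assumption (A) excludes noiseless classification.

## 6 Related Work

Most work on noisy interpolation analyzes a given norm. This includes the $\ell_2$-norm (Bartlett et al., 2020), the $\ell_1$-norm (Wang et al., 2022) and general norms under Gaussian design (Koehler et al., 2021). Recent work treats $\ell_p$-norms and other norms by geometric methods and for non-Gaussian features (Kur and Bizeul, 2026; Kur and Pathak, 2026; Barzilai and Shamir, 2026; Adamczak et al., 2026). We ask instead what the best norm can achieve.

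Splitting an interpolator into a structured part and a Euclidean part is not new. Muthukumar et al. (2020) run a sparse estimator and then interpolate its residuals, and Zhou and Ge (2023) obtain a similar split from gradient descent. These are the closest predecessors of (3). Our analysis of (3) follows the usual argument for the square-root Lasso (Belloni et al., 2011).

The form of Theorem 2.1 is that of the oracle inequalities for model selection (Barron et al., 1999), which use non-convex penalties. For sparse vectors, SLOPE is a norm that adapts to all sparsity levels at one scale (Su and Candès, 2016). Theorem 5.1 provides such a norm for every catalogue. The design of convex regularizers for a given structure is studied by Chandrasekaran et al. (2012) and Traonmilin et al. (2024). Celentano and Montanari (2022) use optimal transport to study symmetric convex penalties, and find gaps between convex and optimal procedures when $n\asymp d$.

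Our proof uses the power diagrams of Aurenhammer et al. (1998) and the transport inequality of Talagrand (1996). The rotation of two Gaussian vectors resembles Rioul's (2017) proof of the entropy power inequality, and Lemma A.2 is a probabilistic form of Rådström's (1952) cancellation law. Appendix E adapts the information-theoretic method of Yang and Barron (1999).

## 7 Generality and Future Work

The results move the question from statistics to computation. For which catalogues can a norm as in Theorem 5.1 be evaluated in polynomial time, and which such norms arise from training a network? The trade-off observed by Donhauser et al. (2022) may well be unavoidable within these smaller classes. It would also be useful to find the best constant in Theorem 5.1.

## 8 Conclusion

In isotropic linear models, any countable collection of inductive biases can be combined into one norm that retains their strength up to constant factors and a selection cost, and that fits noise at the smallest possible cost. The trade-off along the $\ell_p$ family is a property of that family, and is not forced by minimum-norm interpolation.

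## A Proof of Theorem 5.1

We write $\gamma$ and $\gamma_2$ for $\mathcal N(0,I_d)$ and $\mathcal N(0,2I_d)$, and also for their densities. The nearest-point map onto a closed convex set $F$ is $\Pi_F$. It is 1-Lipschitz and the gradient of a convex function, so almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. We use Talagrand's (1996) inequality for the quadratic Wasserstein distance:
$$
W_2(\mu,\gamma_2)^2\le4\,\mathrm{KL}(\mu\,\|\,\gamma_2)\quad\text{for every probability measure }\mu. \tag{4}
$$

### A.1 Two lemmas on convex sets

In both lemmas, $F$ is nonempty, closed and convex.

**Lemma A.1.** *The set $F$ contains a point of norm at most $\sqrt{D(F)}$. Moreover, $e(z)=z-\Pi_{2F}(z)$ satisfies*
$$
0\le\mathbb E\operatorname{tr}\nabla e(g)=\mathbb E\langle g,e(g)\rangle\le D(F),\qquad\mathbb E\|e(g)\|^2\le4D(F).
$$

*Proof.* The point $\mathbb E\,\Pi_F(g)=\mathbb E[\Pi_F(g)-g]$ proves the first claim. The identity is Gaussian integration by parts, and the trace is nonnegative.

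Put $\rho=\operatorname{dist}(z,F)$ and $e=e(z)$. Since $2\Pi_F(z)\in2F$, we have $\langle e,\,2\Pi_F(z)-(z-e)\rangle\le0$. Hence
$$
\langle z,e\rangle\le2\langle e,z-\Pi_F(z)\rangle-\|e\|^2\le2\rho\|e\|-\|e\|^2\le\rho^2 .
$$
Taking expectations at $z=g$ gives $\mathbb E\langle g,e\rangle\le D(F)$ and $\mathbb E\|e\|^2\le2\,\mathbb E[\rho\|e\|]$. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *Let $u$ be a random vector in $F$, let $z\sim\gamma$, and put $\tau=1+\sqrt2$. Then $D(\tau F)\le6\,W_2(\mathrm{Law}(u-z),\gamma_2)^2$.*

*Proof.* By convexity, $F+\tau F=(1+\tau)F=\sqrt2\,\tau F$. Therefore
$$
\operatorname{dist}(u-z,\sqrt2\,\tau F)\le\operatorname{dist}(-z,\tau F).
$$
The right side has $L^2$-norm $\sqrt{D(\tau F)}$. Let $W$ be the Wasserstein distance in the statement. Coupling $u-z$ with $\sqrt2\,g$ shows that the left side has $L^2$-norm at least $\sqrt2\sqrt{D(\tau F)}-W$. Thus $\sqrt{D(\tau F)}\le\tau W$, and $\tau^2<6$. ∎

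### A.2 Finitely many ground truths

Let $\Theta\subset\mathbb R^d$ be finite. For $f\in\mathbb R^\Theta$ define the cells
$$
F_\theta(f)=\{u:\ \langle u,\theta'-\theta\rangle\le f(\theta')-f(\theta)\ \ \forall\theta'\in\Theta\}.
$$
They cover $\mathbb R^d$, and two different cells meet only within a hyperplane. Call $f$ *admissible* if all its cells are nonempty.

**Proposition A.3.** *For every probability vector $p$ on $\Theta$ with positive entries, there is an admissible $f$ with*
$$
\sum_\theta p(\theta)D(F_\theta(f))\le160\sum_\theta p(\theta)k(\theta).
$$

*Proof.* **Step 1: Choice of the cells.** Partition $\Theta$ into nonempty classes $\Theta_j$ such that $k(\theta)=D_{N_j}(\theta)+\ell_j$ on $\Theta_j$. The minimum defining $k$ is attained, because only finitely many $\ell_j$ lie below any given level. Choose $\pi_j\ge e^{-\ell_j}$ summing to one over these classes, and put $\mu(\theta)=\pi_jp(\theta)/p(\Theta_j)$ for $\theta\in\Theta_j$.

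The convex function
$$
f\mapsto\mathbb E\max_\theta\{\langle g,\theta\rangle-f(\theta)\}+\sum_\theta\mu(\theta)f(\theta)
$$
is invariant under adding constants. It is at least $\sum_\theta\mu(\theta)(f(\theta)-\min f)$, so it has a minimizer $f$. Its partial derivatives are $\mu(\theta)-\gamma(F_\theta(f))$. Hence the cells $F_\theta=F_\theta(f)$ satisfy $\gamma(F_\theta)=\mu(\theta)>0$.

**Step 2: A change of variables.** Fix a class $\Theta_j$. Draw $u$ from $\gamma$ conditioned on $\bigcup_{\theta\in\Theta_j}F_\theta$, a set of measure $\pi_j$. Let $\vartheta$ be the index of the cell containing $u$. Then $\vartheta$ has law $p(\cdot\mid\Theta_j)$.

Let $z\sim\gamma$ be independent of $u$. Let $\Pi_\theta$ be the projection onto $2\,\partial N_j(\theta)$, and put $e_\theta(z)=z-\Pi_\theta(z)$. Define
$$
s=u-z,\qquad r=u+\Pi_\vartheta(z)=u+z-e_\vartheta(z).
$$
Adding the subgradient inequality for $2N_j$ to the inequalities defining $F_\vartheta$ gives $r\in F_\vartheta(f+2N_j)$.

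For fixed $\theta$, the map $(u,z)\mapsto(u-z,\,u+\Pi_\theta(z))$ is bi-Lipschitz, because $z\mapsto z+\Pi_\theta(z)$ is Lipschitz and strongly monotone. Its Jacobian determinant is $\det(I+\nabla\Pi_\theta(z))$. For different $\theta$, the images of $F_\theta\times\mathbb R^d$ overlap only in null sets, since their second coordinates lie in different cells of $f+2N_j$.

It follows that $\vartheta$ is almost surely a function of $r$. By the area formula, the density of $(s,r)$, evaluated at the random point $(s,r)$, is almost surely
$$
\frac{\gamma(u)\gamma(z)}{\pi_j\det(I+\nabla\Pi_\vartheta(z))}=\frac{\gamma_2(s)\,\gamma_2(u+z)}{\pi_j\det\big(I-\tfrac12\nabla e_\vartheta(z)\big)} .
$$
Here we used $\gamma(u)\gamma(z)=2^d\gamma_2(u-z)\gamma_2(u+z)$.

**Step 3: The entropy bound.** Write $e=e_\vartheta(z)$ and $\bar D=\mathbb E\,D_{N_j}(\vartheta)$. Step 2 gives
$$
\mathcal K:=\mathrm{KL}\big(\mathrm{Law}(s,r)\,\|\,\gamma_2\otimes\gamma_2\big)=\log\frac1{\pi_j}-\mathbb E\log\det\big(I-\tfrac12\nabla e\big)+\frac14\,\mathbb E\big[\|e\|^2-2\langle u+z,e\rangle\big].
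$$
We use $-\log(1-x/2)\le x\log2$ on $[0,1]$, and apply Lemma A.1 conditionally on $\vartheta$. Since $0<4\log2-2<1$,
$$
4\mathcal K\le4\ell_j+5\bar D-2\,\mathbb E\langle u,e\rangle . \tag{5}
$$

Let $W_\theta=W_2(\mathrm{Law}(s\mid\vartheta=\theta),\gamma_2)$ and $W^2=\mathbb E\,W_\vartheta^2<\infty$. Since $\vartheta$ is a function of $r$, the chain rule and convexity of relative entropy give
$$
\mathcal K\ge\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid r)\,\|\,\gamma_2)\ge\mathbb E\,\mathrm{KL}(\mathrm{Law}(s\mid\vartheta)\,\|\,\gamma_2).
$$
By (4), $W^2\le4\mathcal K$.

Given $\vartheta$, the vectors $u$ and $e$ are independent, and $\|\mathbb E[u\mid\vartheta]\|=\|\mathbb E[s\mid\vartheta]\|\le W_\vartheta$. Therefore $|\mathbb E\langle u,e\rangle|\le2W\sqrt{\bar D}$. Inserting this in (5) yields
$$
W^2\le4\ell_j+5\bar D+4W\sqrt{\bar D}\le4\ell_j+13\bar D+\tfrac12W^2 .
$$
Thus $W^2\le8\ell_j+26\bar D$.

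**Step 4: Removing $z$.** Given $\vartheta=\theta$, we have $u\in F_\theta$ and $z\sim\gamma$. Lemma A.2 gives
$$
\mathbb E\,D(\tau F_\vartheta)\le6W^2\le160(\ell_j+\bar D)=160\,\mathbb E\,k(\vartheta).
$$
Multiply by $p(\Theta_j)$ and sum over $j$. Since $\tau F_\theta(f)=F_\theta(\tau f)$, the vector $\tau f$ has the required property. ∎

**Proposition A.4.** *There is an admissible $f$ with $D(F_\theta(f))\le160k(\theta)+1$ for all $\theta\in\Theta$.*

*Proof.* A convex combination of $F_\theta(f)$ and $F_\theta(f')$ lies in the cell of the same combination of $f$ and $f'$. So the admissible vectors form a convex set, on which $f\mapsto D(F_\theta(f))$ is convex. Consequently the set
$$
\mathcal A=\{x\in\mathbb R^\Theta:\ \text{some admissible }f\text{ has }x_\theta\ge D(F_\theta(f))-160k(\theta)\ \ \forall\theta\}
$$
is nonempty and convex.

If the claim fails, $\mathcal A$ is disjoint from $(-\infty,1)^\Theta$. Separation then gives a probability vector $p$ with $\langle p,x\rangle\ge1$ on $\mathcal A$. The coordinates of points of $\mathcal A$ are bounded below. Mixing $p$ with a small multiple of the uniform distribution therefore keeps $\langle p,x\rangle>0$ on $\mathcal A$, which contradicts Proposition A.3. ∎

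### A.3 From finite sets to a norm

**Truncation.** The function $k$ is bounded, because $N_1$ is Lipschitz. Put $b=160\sup k+1$, and choose $R\ge\sqrt b$ such that
$$
\mathbb E\big[(\|g\|+\sqrt b)^2\,\mathbf 1\{\|g\|>R-2\sqrt b\}\big]\le1 .
$$
Let $B_R$ be the Euclidean ball of radius $R$. If $D(F)\le b$, then $F$ contains a point of norm at most $\sqrt b$, and so $\|\Pi_F(g)\|\le\|g\|+2\sqrt b$. Hence $D(F\cap B_R)\le D(F)+1$.

For finite $\Theta$ and $f$ from Proposition A.4, define
$$
\phi(w)=\max_{u\in B_R}\Big\{\langle u,w\rangle-\max_{\theta\in\Theta}\big(\langle u,\theta\rangle-f(\theta)\big)\Big\}.
$$
This function is convex and $R$-Lipschitz. At $w=\theta\in\Theta$, every $u\in F_\theta(f)\cap B_R$ is a maximizer, and hence a subgradient. Thus $D_\phi\le160k+2$ on $\Theta$. Subtracting a constant, we may assume $\phi(0)=0$.

**Compactness.** The convex $R$-Lipschitz functions vanishing at $0$ form a compact metrizable space under locally uniform convergence. For each $\theta$, the map $\phi\mapsto D_\phi(\theta)$ is lower semicontinuous on this space. This follows from Fatou's lemma, because limits of subgradients at $\theta$ are subgradients of the limit. The map is also convex. By the finite intersection property, the set $\mathcal S$ of such functions with $D_\phi\le160k+2$ on all of $\mathbb R^d$ is nonempty. It is closed and convex.

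**Homogeneity.** We have $k(a\theta)=k(\theta)$ for $a\ne0$. Hence $\mathcal S$ is invariant under $\phi\mapsto\phi(-\,\cdot)$, and under $\phi\mapsto\phi(a\,\cdot)/a$ for $a>0$. By convexity it contains an even function $\phi$. It then also contains the monotone limit $N_0=\lim_{a\to\infty}\phi(a\,\cdot)/a$, which is a seminorm.

Finally, $N=N_0+\|\cdot\|$ is a norm, and $\sqrt{D_N}\le\sqrt{D_{N_0}}+1$. Hence $D_N\le320k+6$. ∎

## B Proof of Theorem 2.1

Let $N$ be any norm and define $\|\cdot\|_\star$ by (3) with $\lambda=12C_1$. Here $C_1\ge1$ is a constant, depending only on $K$, for which (7), (8), (12) and (13) below hold. We prove the bound with $k(\theta)+t$ replaced by
$$
\bar k=D_N(\theta)+t,
$$
assuming $\bar k\le cn$. For the norm of Theorem 5.1 we have $\bar k\le320(k(\theta)+t)$, which gives Theorem 2.1. Below, "with high probability" means with probability at least $1-Ce^{-t}$.

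### B.1 Uniform bounds

For $T\subset\mathbb R^d$ let $\omega(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. We use three published facts.

- **(F1)** Let $T\ni0$ be bounded, and let $(Y_v)_{v\in T}$ be a continuous process with $Y_0=0$ and $\|Y_v-Y_{v'}\|_{\psi_2}\le\|v-v'\|$. For every $x\ge1$, with probability at least $1-2e^{-x}$, $\sup_T|Y_v|\le C(\omega(T)+\sqrt x\sup_T\|v\|)$ (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).
- **(F2)** The process $Y_v=\|Xv\|-\sqrt n\|v\|$ satisfies $\|Y_v-Y_{v'}\|_{\psi_2}\le C\|v-v'\|$ (Liaw et al., 2017).
- **(F3)** For $n\le d$, with probability at least $1-2e^{-n}$, $\|XX^\top/d-I\|_{\rm op}\le C\sqrt{n/d}$ (Vershynin, 2018, Theorem 4.6.1).

Define
$$
h(v)=\max_{u\in\partial N(\theta)}\langle u,v\rangle,\qquad H(v)=h(v)+2\sqrt{\bar k}\,\|v\|,\qquad T=\{v:H(v)\le1\}.
$$
By Lemma A.1, $h(v)\ge-\sqrt{\bar k}\|v\|$, so $H(v)\ge\sqrt{\bar k}\|v\|$. Also $\langle g,v\rangle\le h(v)+\operatorname{dist}(g,\partial N(\theta))\|v\|$. Hence
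$$
\sup_{v\in T}\|v\|\le\bar k^{-1/2}\le t^{-1/2},\qquad\omega(T)\le2 . \tag{6}
$$
So every positively homogeneous process as in (F1) satisfies $|Y_v|\le CH(v)$ for all $v$, with high probability. In particular, by (F2), with high probability,
$$
\big|\|Xv\|-\sqrt n\|v\|\big|\le C_1H(v)\ \ \forall v,\qquad\|X(w^*-\theta)\|\le2\sqrt n\,\|w^*-\theta\| . \tag{7}
$$

Put $P=(XX^\top/d)^{-1/2}$, $Z=PX$ and $\eta=P\xi$. With high probability, $\frac12I\preceq P\preceq2I$ and $\sigma\sqrt n/4\le\|\eta\|\le4\sigma\sqrt n$. We claim that also, with high probability,
$$
\langle\eta,Zv\rangle\le C_1\|\eta\|\,H(v)\quad\forall v. \tag{8}
$$

To see this, condition on $X$ in the events above, and let $\Omega=\mathbb E_{g'}\sup_T\langle g',Xv\rangle$ with $g'\sim\mathcal N(0,I_n)$. By the Sudakov–Fernique inequality, $\sup_T\langle\xi,P^2Xv\rangle$ has mean at most $4\sigma\Omega$. By Gaussian concentration, with probability at least $1-e^{-t}$ it exceeds its mean by at most $4\sigma\sqrt{2t}\sup_T\|Xv\|$. By (6) and (7), this is at most $C\sigma\sqrt n$.

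It remains to bound $\Omega$. For fixed $g'$, integrating (F1) shows that $\sup_T\langle g',Xv\rangle$ has $L^t$-norm at most $C\|g'\|$ with respect to $X$. Minkowski's inequality gives $\|\Omega\|_{L^t}\le C\sqrt n$. Markov's inequality then gives $\Omega\le eC\sqrt n$ with probability at least $1-e^{-t}$. This proves (8).

The rest of the proof is deterministic on these events.

### B.2 Localization step

Let $\hat w=\hat a+\hat b$ attain the minimum in (3). The pair $(\hat a,\hat b)$ minimizes $\lambda N(a)+\sqrt d\|b\|$ subject to $X(a+b)=y$. Therefore
$$
\hat b=X^+(y-X\hat a),\qquad\hat a\in\arg\min_a\ \lambda N(a)+\|P(y-Xa)\| .
$$
Put $v=\hat a-\theta$, $\Delta=w^*-\theta$, $r_0=\eta+Z\Delta$ and $\hat r=r_0-Zv$. Comparing $\hat a$ with $\theta$, and using $N(\hat a)-N(\theta)\ge h(v)$, gives
$$
\|\hat r\|-\|r_0\|+\lambda H(v)\le2\lambda\sqrt{\bar k}\,\|v\| . \tag{9}
$$

By (8), $\|\eta-Zv\|\ge\|\eta\|-C_1H(v)$. This is trivially true when $\eta=0$. So $\|\hat r\|-\|r_0\|\ge-C_1H(v)-2\|Z\Delta\|$, and (9) gives
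$$
H(v)\le C\big(\sqrt{\bar k}\,\|v\|+\sqrt n\,\|\Delta\|\big).
$$
Insert this in (7). Since $\bar k\le cn$, we obtain
$$
\|v\|\le Cx,\qquad\text{where }x=\|Zv\|/\sqrt n+\|\Delta\| . \tag{10}
$$

### B.3 Uniform convergence step

Multiplying (9) by $S=\|\hat r\|+\|r_0\|$ gives
$$
\|Zv\|^2\le2\langle r_0,Zv\rangle-\lambda SH(v)+2\lambda S\sqrt{\bar k}\,\|v\| .
$$
If $\|Z\Delta\|\le\|\eta\|/2$, then $S\ge\|\eta\|/2$, and (8) gives $2\langle\eta,Zv\rangle\le\lambda SH(v)$. Otherwise $\|r_0\|\le3\|Z\Delta\|$. In both cases,
$$
\|Zv\|^2\le6\|Z\Delta\|\,\|Zv\|+2\lambda S\sqrt{\bar k}\,\|v\| .
$$
Since $S\le C\sqrt n(\sigma+x)$, this and (10) yield
$$
x^2\le C\|\Delta\|\,x+C\sqrt{\bar k/n}\;x(\sigma+x).
$$
For $\bar k\le cn$ we conclude that $\|\hat a-w^*\|\le Cx\le C(\|\Delta\|+\sigma\sqrt{\bar k/n})$.

Finally,
$$
\hat w-w^*=(I-X^+X)(\hat a-w^*)+X^+\xi ,
$$
and the two summands are orthogonal. Thus $\mathcal R(\hat w)\le\mathcal R_{\min}+\|\hat a-w^*\|^2$. ∎

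## C Proof of Theorem 3.1

We keep $\bar k$, $h$, $H$ and $\lambda$ from Appendix B. In this appendix $c$ and $C$ may depend on the noise model, but $C_1$ does not. Put
$$
\varepsilon=\sqrt{\bar k/n}+\sqrt{n/d}+\|\theta-w^*\| .
$$
Since $\mathcal R_{\mathcal C}\le4$, we may assume that $\varepsilon$ is below a sufficiently small constant. It suffices to show $\|\hat w-\bar\nu w^*\|\le C\varepsilon$.

### C.1 Uniform bounds

Let $A$ be the matrix with rows $y_ix_i$. Then $y_ix_i=\tau_iw^*+x_i^\perp$, where $\tau_i=y_i\langle x_i,w^*\rangle$, and $x_i^\perp$ is standard Gaussian on $(w^*)^\perp$ and independent of $\tau_i$.

Put $\rho_i=(1-\bar\nu\tau_i)_+$. By (A), $\mathbb E[\rho_i\tau_i]=0$. Since $|\tau_i|$ is the modulus of a standard Gaussian, $\mathbb P(\rho_i>0)>0$ and $\tau_i\neq0$ almost surely. Hence both signs of $\tau_i$ have positive probability on $\{\rho_i>0\}$.

Let $G=AA^\top/d$ and $\Delta=\bar\nu(w^*-\theta)$. With high probability (7) holds, and by (F3) and Bernstein's inequality,
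$$
\|G-I\|_{\rm op}\le C\varepsilon,\qquad\|A\Delta\|\le C\varepsilon\sqrt n,\qquad\|\rho\|\asymp\sqrt n,\qquad\Big|\sum_i\rho_i\tau_i\Big|\le C\sqrt{nt}. \tag{11}
$$
Given $(\tau_i)$, the vector $\sum_i\rho_ix_i^\perp/\|\rho\|$ is standard Gaussian on $(w^*)^\perp$. So (F1) and (6) give, with high probability,
$$
\langle\rho,Av\rangle\le\|\rho\|\big(C_1H(v)+C\varepsilon\sqrt n\,\|v\|\big)\quad\forall v. \tag{12}
$$

Next let $Q(v)=n^{-1/2}\sum_i\mathbf 1\{\rho_i>0\}(-(Av)_i)_+$. The function $\mathbb E\,Q(v)/\sqrt n$ depends only on the two coordinates $\langle v,w^*\rangle$ and $\|v^\perp\|$, where $v^\perp$ is the component orthogonal to $w^*$. It is continuous and homogeneous. It is positive for $v\ne0$: this is clear if $v^\perp\ne0$, and otherwise follows from the remark on the signs of $\tau_i$. Hence $\mathbb E\,Q(v)\ge c\sqrt n\|v\|$.

The $i$-th term of the sum changes by at most $|\langle x_i,v-v'\rangle|$ between $v$ and $v'$. So $Q-\mathbb E\,Q$ has sub-Gaussian increments with a universal constant. By (F1) and (6), with high probability,
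$$
Q(v)\ge c\sqrt n\,\|v\|-C_1H(v)\quad\forall v. \tag{13}
$$

### C.2 Localization step

Let $\hat w=\hat a+\hat b$ attain the minimum in (3). Put
$$
v=\hat a-\bar\nu\theta,\qquad\mu=\sqrt d\,\|\hat b\|,\qquad\hat\rho=(\mathbf 1-A\hat a)_+,\qquad q=\|\rho-\hat\rho\| .
$$
Note that $\hat a-\bar\nu w^*=v-\Delta$ and $\partial N(\bar\nu\theta)=\partial N(\theta)$.

Multiply the Lagrange multipliers of the margin constraints by $\mu$, and call the result $\alpha\ge0$. The optimality conditions give
$$
A^\top\alpha\in\mu\lambda\,\partial N(\hat a),\qquad\hat b=A^\top\alpha/d,\qquad G\alpha\ge\mathbf 1-A\hat a,
$$
with equality in the last condition wherever $\alpha_i>0$. Hence $\mu^2=\alpha^\top G\alpha$ and $\alpha=(\mathbf 1-A\hat a-(G-I)\alpha)_+$. By (11), $\|\alpha-\hat\rho\|\le C\varepsilon\|\alpha\|$. So $\mu$, $\|\alpha\|$ and $\|\hat\rho\|$ are within a factor two of each other.

If $\rho_i>0$, then $|\hat\rho_i-\rho_i|\ge(-(A(v-\Delta))_i)_+$. Thus $q\ge Q(v)-\|A\Delta\|$, and (13) gives
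$$
\sqrt n\,\|v\|\le C\big(q+H(v)+\varepsilon\sqrt n\big). \tag{14}
$$

The pair $\big(\bar\nu\theta,\ A^+(\mathbf 1-\bar\nu A\theta)_+\big)$ is feasible. By (11), its second component has norm at most $2\|\rho\|/\sqrt d$. Comparing it with $(\hat a,\hat b)$ gives
$$
\mu+\lambda H(v)\le2\|\rho\|+C\varepsilon\sqrt n\,\|v\| .
$$
Together with $q\le\|\rho\|+2\mu$ and (14), this yields first $\|v\|\le C$, and then $\mu+\lambda H(v)\le3\|\rho\|$.

Finally, $\|\rho\|\|\hat\rho\|\ge\langle\rho,\mathbf 1-A\hat a\rangle=\|\rho\|^2-\langle\rho,A(v-\Delta)\rangle$. By (12) and $\lambda=12C_1$,
$$
\|\hat\rho\|\ge\|\rho\|-C_1H(v)-C\varepsilon\sqrt n\ge\|\rho\|/2 .
$$
We have shown that $\|\rho\|/4\le\mu\le3\|\rho\|$.

### C.3 Uniform convergence step

Monotonicity of $\partial N$ gives $\mu\lambda h(v)\le\langle\alpha,Av\rangle$. The inequality $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$ gives $\langle\rho-\hat\rho,A(v-\Delta)\rangle\ge q^2$. Therefore
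$$
q^2+\mu\lambda h(v)\le\langle\rho,Av\rangle+q\|A\Delta\|+\|\alpha-\hat\rho\|\,\|Av\| .
$$
Now use (7), (11), (12) and $\mu\lambda\ge3C_1\|\rho\|$. For small $\varepsilon$ we get
$$
q^2+C_1\|\rho\|H(v)\le C\varepsilon\sqrt n\,\big(q+\sqrt n\|v\|\big)\le C\varepsilon\sqrt n\,\big(q+H(v)+\varepsilon\sqrt n\big),
$$
where the last step is (14). It follows that $q+H(v)\le C\varepsilon\sqrt n$, and so $\|v\|\le C\varepsilon$ by (14). Since $\|\hat b\|=\mu/\sqrt d\le C\varepsilon$ and $\|\Delta\|\le C\varepsilon$, we obtain $\|\hat w-\bar\nu w^*\|\le C\varepsilon$. ∎

## D Proof of Proposition 2.2

We repeatedly use that a 1-Lipschitz function of $g$ has variance at most one.

**(a)** Scale $N$ so that $\|\cdot\|\le N\le\kappa\|\cdot\|$. The catalogue consists of the norms $2^{i-i'}N$ for integers $i\ge1$ and $0\le i'\le\log_2\kappa$, with weights $i+\log(1+\log_2\kappa)$.

Fix $\theta\ne0$. Let $F=\partial N(\theta)$, let $u_0$ be its point of least norm, and put $s=\|u_0\|\in[1,\kappa]$. Then $\langle u,u_0/s\rangle\ge s$ for all $u\in F$. Put $b=2\sqrt{\delta_N(\theta)}+1$. Choose $i,i'$ with $b\le2^i\le2b$ and $2^{i'}\le s<2^{i'+1}$. Then $T=2^{i-i'}$ satisfies $b\le Ts\le4b$.

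With probability at least $1/2$, both $\operatorname{dist}(g,\operatorname{cone}F)\le b-1$ and $\langle g,u_0/s\rangle\le1$. On this event, write the nearest point of the cone as $T'u$ with $u\in F$ and $T'\ge0$. Then $T's\le\langle T'u,u_0/s\rangle\le b$, so $T'\le T$. The point $T'u+(T-T')u_0$ lies in $TF$ and is within $5b$ of $g$.

The median of $\operatorname{dist}(g,TF)$ is thus at most $5b$, and so $D_{TN}(\theta)\le(5b+2)^2$. Since $i\le2b$, the claim follows.

**(b)** Take $N_j=\sqrt d\operatorname{dist}(\cdot,V_j)$. At $\theta\in V_j$, its subdifferential is the ball of radius $\sqrt d$ in $V_j^\perp$. Hence
$$
D_{N_j}(\theta)=\dim V_j+\mathbb E\big(\|\Pi_{V_j^\perp}g\|-\sqrt d\big)_+^2\le\dim V_j+1 .
$$
For a dictionary, give each span of $s$ vectors the weight $s+\log\binom Ms$.

**(c)** For each $s\times s$ block $J$, take the seminorm $2\sqrt s\,\|w_J\|_{\rm nuc}+\sqrt d\,\|w_{J^c}\|$ with weight $s+2\log\binom ps$.

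Let $\theta=U\Sigma V^\top$ have rank $r$ and be supported in $J$. Within the block, the subgradients are $2\sqrt s(UV^\top+Y)$, where $\|Y\|_{\rm op}\le1$, $U^\top Y=0$ and $YV=0$. The squared distance from $g$ to the subdifferential splits into three parts.

- The orthogonal complement, within the block, of the span of these $Y$ has dimension at most $2rs$. It contributes at most $2rs+4rs$ in expectation.
- The span itself contributes at most $s\,\mathbb E(\|G'\|_{\rm op}-2\sqrt s)_+^2\le s$, where $G'$ is a standard Gaussian $(s-r)\times(s-r)$ matrix.
- The entries outside $J$ contribute at most $1$, as in (b).

**(d)** Put $\Lambda=2B\sqrt d$, so that the covering radius is $1/(8\Lambda)$. Fix a center $x_0$, and let $U$ be the part of $\mathcal M$ in its ball. For $\theta\in U$ define
$$
\beta_\theta=\langle x_0,\theta\rangle\ge\tfrac12,\qquad a_\theta=\theta/\beta_\theta-x_0,\qquad u_\theta=(1-\Lambda\|a_\theta\|^2)x_0+2\Lambda a_\theta .
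$$
Then $a_\theta\perp x_0$, $\|a_\theta\|\le1/(4\Lambda)$ and $\|u_\theta\|\le2$. For $\theta,\theta'\in U$, a direct computation gives
$$
\langle u_\theta,\theta'\rangle=\langle u_{\theta'},\theta'\rangle-E,\qquad E=\Lambda\beta_{\theta'}\|a_\theta-a_{\theta'}\|^2,\qquad2E\le\beta_{\theta'}\le\langle u_{\theta'},\theta'\rangle .
$$
Since $\theta$ is the projection of $x_0+a_\theta$ onto the unit ball, $\|\theta-\theta'\|\le\|a_\theta-a_{\theta'}\|$. So every $\nu\perp V_\theta$ with $\|\nu\|\le\sqrt d$ satisfies $|\langle\nu,\theta'\rangle|\le\frac\Lambda2\|\theta-\theta'\|^2\le E$. Consequently
$$
0\le\langle u_\theta+\nu,\theta'\rangle\le\langle u_{\theta'},\theta'\rangle,
$$
with equality on the right when $\theta=\theta'$.

Let $N_U(w)$ be the supremum of $|\langle u_\theta+\nu,w\rangle|$ over all such pairs $(\theta,\nu)$. By the last display, every $u_\theta+\nu$ is a subgradient of $N_U$ at $\theta$. As in (b), $D_{N_U}(\theta)\le(\sqrt{m+1}+2)^2$. Give each of the $M$ seminorms $N_U$ the weight $\log M$. ∎

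## E Proof of Theorem 2.3

**Step 1: The well-learned ground truths have a small cover.** Let $P_w^n$ be the law of $n$ samples with ground truth $w$. Let $Q^n$ be the law under which the features are unchanged and each $y_{m+1}$ is drawn from $\mathcal N(\langle x_{m+1},\tilde w_m\rangle,\sigma^2)$. By the chain rule,
$$
\mathrm{KL}(P_w^n\,\|\,Q^n)=\frac{n\bar{\mathcal R}_n(w)}{2\sigma^2}.
$$
For an integer $1\le j\le n/24$, let $\Theta_{n,j}$ be the set of $w$ for which this quantity is at most $j$. Put $\epsilon^2=96\sigma^2j/n\le4\sigma^2$.

Suppose $\Theta_{n,j}$ contains $M=\lceil e^{4j}\rceil$ points at mutual distance at least $\epsilon$. For two of them, the Bhattacharyya coefficient of $P_w^n$ and $P_{w'}^n$ is
$$
\Big(1+\frac{\|w-w'\|^2}{4\sigma^2}\Big)^{-n/2}\le e^{-6j}.
$$
By a union bound, maximum likelihood identifies the true point with error probability at most $Me^{-6j}<1/2$. On the other hand, under the uniform prior the mutual information between the point and the data is at most $j$. Fano's inequality then gives an error probability of at least $1-(j+\log2)/(4j)>1/2$. This is a contradiction, so $\Theta_{n,j}$ is covered by at most $e^{4j}$ balls of radius $\epsilon$.

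**Step 2: The catalogue.** For each $i\ge0$ and $1\le j\le2^i/24$, take the span of each center in the cover of $\Theta_{2^i,j}$, with weight $5j+2\log(i+2)$. Add the subspace $\{0\}$ with weight $1$. The sum of the terms $e^{-\ell}$ is at most
$$
e^{-1}+\sum_{i\ge0}(i+2)^{-2}\sum_{j\ge1}e^{-j}<1,
$$
so Proposition 2.2(b) applies.

Given $n$ and $w^*$ as in the theorem, choose $i$ with $n/2<2^i\le n$, and put $j=1+\lfloor n\bar{\mathcal R}_n(w^*)/(2\sigma^2)\rfloor$. For small $c$ we have $j\le2^i/24$. Since $n\bar{\mathcal R}_n$ is nondecreasing in $n$, $w^*\in\Theta_{2^i,j}$. Hence some center $\theta$ satisfies
$$
\|\theta-w^*\|^2\le192\,\sigma^2j/n,\qquad k(\theta)\le2+5j+2\log(i+2).
$$
Theorem 2.1 with this $\theta$ gives the claim. ∎
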